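# The Price of a Sample: Size Bounds for Exact LP-Based Expected Cost Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected potential method of Ngo, Carbonneaux, and Hoffmann reduces resource analysis of probabilistic programs to linear programming. It treats a sample from $N$ values as an $N$-way branching, so the linear program (LP) grows linearly with $N$. This paper shows that a nearly linear factor is unavoidable for exact analyses whose constraints are linear in the tick amounts, whatever potential functions and inference rules they use.

The witness is a program with ten tick commands that samples one of $N$ values and then chooses one of $M$ values non-deterministically. For each fixed outcome of the sample, $O(\log M)$ inequalities compute its expected cost. For sufficiently large $M\ge N^{16\lceil\log\log N\rceil}$ and $N\ge4$, the whole program needs $N\log M$ inequalities, up to a factor polylogarithmic in this quantity.

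The same proof shows that the four-dimensional cyclic polytope on $M$ consecutive integers has extension complexity $\Omega(\log^2M/(\log\log M)^2)$. This nearly matches the upper bound of Bogomolov, Fiorini, Maksimenko, and Pashkovich.

## 1 Introduction

Automatic amortized resource analysis owes much of its success to linear programming [13]. Unknown coefficients of potential functions become LP variables, inference rules become linear constraints, and a solver finds the best bound. Ngo, Carbonneaux, and Hoffmann [16] carried this design over to the expected cost of probabilistic programs, and later analyses follow it [19, 20].

One rule of their system is expensive. The rule Q:Sample has a premise for every value that a random variable can take. The number of constraints is therefore proportional to the range of the distribution, which the authors accept in exchange for precision [16, Section 7.2]. Ranges are written in binary, so this cost is exponential in the length of the command. It is natural to ask whether a better rule could share work among the sampled values.

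Consider the program in Figure 1. It samples $x$, and an adversary who sees $x$ picks $y$. The adversary then either charges a flat fee or runs $d$ random trials whose outcomes determine the cost.

```
x = unif(0,N-1);
y = 0;
while (y < M-1 && ⋆) y = y+1;
if ⋆ tick(q_*)
else { trial(o_1); ...; trial(o_d); tick(q[o_1,...,o_d]) }

trial(o) abbreviates
  o = 0;
  { r = unif(0,N-1); if (r < x) o = 1 }
  ⊕_{1/2}
  { r = unif(0,M-1); if (r < y) o = 2 }
```

**Figure 1.** The program $\mathit{trials}_d(N,M)$. The last tick abbreviates a case distinction with $3^d$ tick commands.

There are good reasons to expect a small LP here. The expected cost of the trials is a single polynomial in $x$ and $y$, which for $d=2$ has six coefficients. Moreover, the range $M$ does not have to be enumerated: once $x$ is fixed, $O(\log M)$ inequalities give the exact cost for $d=2$.

We prove that the range $N$ nevertheless has to be paid for almost in full. When $M$ is large enough, an exact LP is nearly as large as $N$ unrelated copies of the LP for one value of $x$. Our only assumption on the form of the analysis is that tick amounts enter the constraints linearly, as they do in [16].

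The paper has three contributions.

- For $2\le d\le5$, $N\ge4$, and sufficiently large $M\ge N^{16\lceil\log\log N\rceil}$, we determine the size of the smallest exact LP for Figure 1. It is $N\log^{\lfloor d/2\rfloor}M$, up to a factor $O(\log^6(N\log M))$.
- For $d=2$ and every fixed $t\ge1$, we show that $N^{1-2^{-t}-o(1)}$ inequalities are needed already for $M=N^{16t}$, even if a relative error of $M^{-2}$ is allowed.
- We show that the extension complexity of the cyclic polytopes on $M$ consecutive integers in dimensions four and five is $(\log M)^{2-o(1)}$. Bogomolov et al. [3] proved the upper bound and noted that no matching lower bound was known.

## 2 Probabilistic programs and LP analyses

We write $[n]=\{0,\dots,n-1\}$, and $\log$ is the binary logarithm. The number $d\ge2$ is fixed, and implicit constants may depend on it.

### 2.1 Expected cost

We use the language and cost model of [16]. The command $\mathsf{tick}(q)$ consumes $q\ge0$ resource units. The symbol $\oplus_p$ denotes probabilistic branching, and $\star$ is a non-deterministic choice that is resolved to maximize the expected cost.

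Given $x$ and $y$, a trial has the outcomes $1$, $2$, and $0$ with probabilities
$$\rho_1=\frac{x}{2N},\qquad \rho_2=\frac{y}{2M},\qquad \rho_0=1-\rho_1-\rho_2 .$$
Let $q$ be the vector of all $3^d+1$ tick amounts. The trials have expected cost
$$F_q(x,y)=\sum_{o\in\{0,1,2\}^d}q_o\,\rho_{o_1}\cdots\rho_{o_d},$$
and the program has expected cost
$$\mathrm{cost}(q)=\frac1N\sum_{x\in[N]}\max\Big\{q_*,\ \max_{y\in[M]}F_q(x,y)\Big\}.\tag{1}$$

Every polynomial $p(x,y)$ of total degree at most $d$ equals $q_*-F_q$ for some $q\ge0$. Indeed, $1$, $x$, and $y$ are linear forms in $\rho_0,\rho_1,\rho_2$, so $p=\sum_o w_o\rho_{o_1}\cdots\rho_{o_d}$ for some reals $w_o$. Take $q_*=\max_o|w_o|$ and $q_o=q_*-w_o$.

### 2.2 LP analyses

An *LP analysis* of $\mathit{trials}_d(N,M)$ is a finite system of linear equations and inequalities in the tick amounts $q$, a bound $T$, and auxiliary variables. Its coefficients are arbitrary reals that may depend on $d$, $N$, and $M$. Its *size* is the number of inequalities.

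Let $\mathrm{opt}(q)$ be the infimum of $T$ over the solutions with the given $q$. The analysis has *error* $\varepsilon$ if
$$\mathrm{cost}(q)\le\mathrm{opt}(q)\le(1+\varepsilon)\,\mathrm{cost}(q)\qquad\text{for all }q\ge0 .$$
The left inequality is soundness. The infimum is attained when it is finite, and by continuity it does not matter whether $q$ ranges over rational or real vectors. An analysis with error $0$ is *exact*. We write $\mathrm{size}_d(N,M)$ for the least size of an exact analysis.

The constraints of [16] have this form. Fix any base functions, rewrite functions, logical contexts, and weakening points. The rules then generate linear constraints in which the tick amounts occur only as summands, through Q:Tick. The bound $T$ is the initial potential evaluated at the initial state. The definition also covers every other rule for sampling that generates linear constraints in this way.

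## 3 The size of exact analyses

### 3.1 Branching on the sample

The *cyclic polytope* $P^d_M$ is the convex hull of the points $(y,y^2,\dots,y^d)$ for $M$ consecutive integers $y$. An *extension* of a polytope is a system of linear equations and inequalities whose solution set projects onto it. The least number of inequalities in an extension is the *extension complexity*.

For $M>d\ge2$, Bogomolov et al. [3, Theorem 5] construct an extension of $P^d_M$ with at most
$$r_0=2\big(2\lfloor\log(M-1)\rfloor+2\big)^{\lfloor d/2\rfloor}$$
inequalities. Combining it with a branching on $x$ gives the upper bound.

**Proposition 3.1 (Upper bound).** *For $M>d$, we have $\mathrm{size}_d(N,M)=O(N\log^{\lfloor d/2\rfloor}M)$. If the first command is replaced by the assignment of a constant from $[N]$, then $O(\log^{\lfloor d/2\rfloor}M)$ inequalities suffice.*

*Proof.* For fixed $x$, the function $F_q(x,y)$ is affine in $(y,\dots,y^d)$, with coefficients that are linear in $q$. So $\max_yF_q(x,y)$ is the optimum of an LP over the extension. By duality, the condition $T_x\ge\max_yF_q(x,y)$ is expressed by $r_0$ sign constraints on dual variables, linear equations, and one more inequality. Add the constraints $T_x\ge q_*$ and $T=\frac1N\sum_xT_x$. ∎

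### 3.2 Lower bounds

Let $\gamma=1$ for $d\in\{2,3\}$ and $\gamma=2$ for $d\ge4$.

**Theorem 3.2 (Price of a sample).** *For every $d\ge2$ there are $c>0$ and $M_0$ such that, for all integers $N,t\ge1$ and $M\ge\max(M_0,N^{16t})$,*
$$\mathrm{size}_d(N,M)\ \ge\ c\,\frac{N^{1-2^{-t}}\log^\gamma M}{\log^6(N\log M)} .$$

For $N\ge4$ and $t=\lceil\log\log N\rceil$ we have $N^{1-2^{-t}}\ge N/2$. If $d\le5$, the theorem then matches Proposition 3.1 up to its denominator.

The denominator improves when $N=1$.

**Theorem 3.3 (Cyclic polytopes).** *For every fixed $d\ge4$, the extension complexity of $P^d_M$ is $\Omega(\log^2M/(\log\log M)^2)$.*

For $d=2$, exactness can be relaxed.

**Theorem 3.4 (Approximate analyses).** *There are $c>0$ and $M_0$ such that, for all integers $N,t\ge1$ and $M\ge M'\ge\max(M_0,N^{16t})$, every LP analysis of $\mathit{trials}_2(N,M)$ with error $(M')^{-2}$ has size at least*
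$$c\,\frac{N^{1-2^{-t}}\log M'}{\log^6(N\log M')} .$$

The proofs use tick amounts for which $q_*-F_q$ is the squared vertical distance $(y-ax-b)^2$ to a line. An LP has to certify that this function is non-negative in each of the $N$ columns and at each order of magnitude of the distance. There are about $N\log M$ such tasks. We show that, for a random line, one inequality handles only polylogarithmically many of them when $M$ is large. For $d\ge4$, a second squared factor forces a typical task to be handled by nearly $\log M$ different inequalities.

### 3.3 Limitations

The theorems bound the size of LPs, not the running time of arbitrary algorithms. They do not cover non-linear constraints, or analyses that choose their constraints after inspecting the tick amounts. The witness programs use non-determinism. We make no claim for a constant relative error or for $M$ close to $N$. For $d\ge6$, the upper and lower bounds stated here do not match.

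## 4 From constraints to labellings

In this section we turn the inequalities of an analysis into non-negative functions. We then keep only their orders of magnitude.

### 4.1 Generators

The first step is the factorization argument of Yannakakis [21].

**Lemma 4.1 (Generators).** *Consider an LP analysis of size $r$ with some error $\varepsilon$, and let $R=r+3^d+3$. There are functions $u_1,\dots,u_R:[N]\times[M]\to\mathbb R_{\ge0}$ whose non-negative linear combinations include the constant $1$ and*
$$q_*-F_q+N\big(\mathrm{opt}(q)-q_*\big)\qquad\text{for every }q\ge0 .$$
*If the analysis is exact, they include every polynomial of degree at most $d$ that is non-negative on $[N]\times[M]$.*

*Proof.* Add the $3^d+1$ inequalities $q\ge0$ to the system, and fix a point $P\in[N]\times[M]$. By soundness and (1), every solution satisfies
$$NT-(N-1)q_*-F_q(P)\ge0 .$$
By Farkas' lemma, on the solution set this expression equals a non-negative constant plus a non-negative combination of the slacks of the inequalities. The constant and the multipliers depend only on $P$. Together with the function $1$, they are the $u_j$. Evaluating at an optimal solution for $q$ gives the first claim.

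For the second claim, write the polynomial as $q_*-F_q$ with $q\ge0$. Since it is non-negative on the grid, $\mathrm{opt}(q)=\mathrm{cost}(q)=q_*$. ∎

### 4.2 Labellings

Fix integers $B\ge6N$ and $H\ge2$, and let $Y=B^{2H}$.

**Points and lines.** From here on, a *point* is an element of $[N]\times[Y]$. A *line* is a function $\ell(x)=ax+b$ with real coefficients
$$(a,b)\in[0,Y/(2N))\times[0,Y/2).$$
Expectations refer to a uniformly random line. For each $x\in[N]$, the value $\ell(x)$ lies in $[0,Y)$ and has density at most $2/Y$.

**Levels.** A *cell of level $s\ge0$* is an interval $[iB^s,(i+1)B^s)\subseteq[0,Y)$ with integer $i$. For $z\in[0,Y)$ and $y\in[Y]$, let $\mathrm{lev}(z,y)\in\{0,\dots,2H\}$ be the least level of a cell that contains both. For $P=(x,y)$, let $\mathrm{lev}(P,\ell)=\mathrm{lev}(\ell(x),y)$. Thus $|y-\ell(x)|<B^{\mathrm{lev}(P,\ell)}$.

**Far pairs.** The pair $(P,\ell)$ is *far* if $s=\mathrm{lev}(P,\ell)$ lies in $\{1,\dots,H\}$ and $|y-\ell(x)|\ge B^s/4$.

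The cell of level $s$ around $\ell(x)$ contains $B^s$ integers. At most $B^s/2+1$ of them are closer than $B^s/4$ to $\ell(x)$, and the others have level exactly $s$. So every line satisfies
$$\sum_{P:\ (P,\ell)\text{ far}}B^{-\mathrm{lev}(P,\ell)}\ \ge\ NH/4 .\tag{2}$$

**Service.** A *labelling* is a map $U$ from points to $\mathbb Z\cup\{-\infty\}$. It *serves* $(P,\ell)$ if $U(P)$ is finite and $P$ minimizes $\mathrm{lev}(P',\ell)-U(P')$ over all points $P'$. Its *load* at $\ell$ is
$$W_U(\ell)=\sum_{\substack{P:\ U\text{ serves }(P,\ell)\\ 1\le\mathrm{lev}(P,\ell)\le H}}B^{-\mathrm{lev}(P,\ell)} .$$

A non-negative function $u$ on points induces two labellings $U_0$ and $U_1$. We set $U_i(P)=k$ if $B^{2k+i}\le u(P)<B^{2k+i+1}$, and $U_i(P)=-\infty$ if there is no such integer $k$.

**Lemma 4.2 (Rounding).** *Suppose that $u(P)>0$ and that, for all points $P'$,*
$$u(P')\le B^{\,1+2(\mathrm{lev}(P',\ell)-\mathrm{lev}(P,\ell))}\,u(P).$$
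*Then $U_0$ or $U_1$ serves $(P,\ell)$.*

*Proof.* Let $U$ be the induced labelling that is finite at $P$. If $U(P')$ is finite, then $u(P')/u(P)>B^{2(U(P')-U(P))-1}$. Hence
$$U(P')-U(P)<1+\mathrm{lev}(P',\ell)-\mathrm{lev}(P,\ell).$$
All terms are integers, so $P$ is a minimizer. ∎

The next lemma is the core of the paper.

**Lemma 4.3 (Load).** *Let $t\ge1$ and $H\ge t+1$. Every labelling satisfies*
$$\mathbb E(W_U)=O\big(N^{2^{-t}}\log^4(2NH)\big),$$
*with an absolute constant. If $N=1$, then $\mathbb E(W_U)\le4$.*

*Proof.* Appendix A bounds the load within one column, summed over all levels. Appendix B shows that different columns fluctuate almost orthogonally. Appendix C combines the two estimates. ∎

## 5 Proof of the lower bounds

**Parameters.** Consider an exact analysis and its generators $u_1,\dots,u_R$. The bounds to be proved tend to infinity with $M$, uniformly in $N$ and $t$. So it suffices to prove them for $R$ in place of the size. We may assume $R\le N\lceil\log M\rceil^2$. We may also assume $t\le\lceil\log\log M\rceil$, because $N^{2^{-t}}\le2$ already holds at that value. Set
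$$B=64N\lceil\log M\rceil^2,\qquad H=\Big\lfloor\frac{\log M}{4\log B}\Big\rfloor,\qquad D=\lfloor\sqrt M/2\rfloor .$$
Then $B\ge64R$ and $Y\le\sqrt M$. For large $M$,
$$4(t+1)\log B\le8t\log N+O((\log\log M)^2)\le\log M,$$
so $H\ge t+1$.

**Blocks.** We place $D$ copies of the set of points in $[N]\times[M]$. The copy of $P=(x,y)$ in block $\beta\in[D]$ is $P^\beta=(x,2Y\beta+y)$. Each function $P\mapsto u_j(P^\beta)$ induces two labellings, so there are $2RD$ labellings in total.

Let $J_\beta(P,\ell)$ be the set of those $j$ for which one of the two labellings for $j$ and $\beta$ serves $(P,\ell)$. Note that $j\in J_\beta(P,\ell)$ implies $u_j(P^\beta)>0$.

**Lemma 5.1 (Multiplicity).** *For every far pair $(P,\ell)$, the average of $|J_\beta(P,\ell)|$ over $\beta$ is at least $m$, where*
$$m=1\ \text{ if }d\le3,\qquad m=\frac{\log(D/2)}{2\log(R+1)}\ \text{ if }d\ge4 .$$

*Proof.* Let $P=(x_0,y_0)$ and fix two blocks $\beta\ne\beta'$. Define
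$$p(x,y)=\begin{cases}(y-2Y\beta-\ell(x))^2&\text{if }d\le3,\\[2pt](y-2Y\beta-\ell(x))^2\,(y-2Y\beta'-y_0)^2&\text{if }d\ge4.\end{cases}$$
On block $\beta$, the quantity $|y-2Y\beta'-y_0|$ exceeds $Y$ and varies by less than $Y$. Its square therefore varies by a factor of at most $4$. Since $(P,\ell)$ is far, we have $p(P^\beta)>0$ and
$$p(P'^\beta)\le64\,B^{2(\mathrm{lev}(P',\ell)-\mathrm{lev}(P,\ell))}\,p(P^\beta)\qquad\text{for all points }P'.\tag{3}$$

By Lemma 4.1, $p=\sum_j\lambda_ju_j$ with all $\lambda_j\ge0$. Choose $j$ with $\lambda_ju_j(P^\beta)\ge p(P^\beta)/R$. From $\lambda_ju_j\le p$ we get
$$\frac{u_j(P'^\beta)}{u_j(P^\beta)}\le R\,\frac{p(P'^\beta)}{p(P^\beta)} .$$
By (3), $64R\le B$, and Lemma 4.2, it follows that $j\in J_\beta(P,\ell)$. This settles the case $d\le3$.

If $d\ge4$, then $p(P^{\beta'})=0$. Hence $u_j(P^{\beta'})=0$ and $j\notin J_{\beta'}(P,\ell)$. So the $D$ sets $J_\beta(P,\ell)$ are pairwise distinct. At most $(R+1)^k$ subsets of an $R$-element set have size at most $k$. Therefore at least half of the $D$ sets have size at least $\log(D/2)/\log(R+1)$. ∎

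*Proof of Theorem 3.2.* Let $\sigma$ be the bound of Lemma 4.3. By (2) and Lemma 5.1, the loads of the $2RD$ labellings add up to at least $DmNH/4$ at every line. Taking expectations gives
$$R\ \ge\ \frac{mNH}{8\sigma}.\tag{4}$$
Here $H=\Omega(\log M/\log B)$ and $\sigma=O(N^{2^{-t}}\log^4B)$. For $d\ge4$ we also have $m=\Omega(\log M/\log B)$. The theorem follows because $\log B=O(\log(N\log M))$. ∎

*Proof of Theorem 3.3.* For $N=1$, $t=1$, and $d=4$, we can use $\sigma=4$ in (4). This gives
$$\mathrm{size}_4(1,M)=\Omega\big(\log^2M/(\log\log M)^2\big).$$
For $d\ge4$, the polytope $P^d_M$ projects onto $P^4_M$. By the proof of Proposition 3.1, an extension of $P^4_M$ with $r$ inequalities yields an exact analysis of $\mathit{trials}_4(1,M)$ of size $r+2$. ∎

*Proof of Theorem 3.4.* Choose the parameters as above with $M'$ in place of $M$, so that $Y^2\le M'$. Use a single block, in which the point $(x,y)$ is placed at $(x,hy)$ for $h=\lfloor M/Y\rfloor$.

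For a line $\ell$, write $y/h-\ell(x)=\sum_ow_o\rho_o$, where
$$w_0=-b,\qquad w_1=-b-2Na,\qquad w_2=-b+2M/h .$$
These coefficients satisfy $|w_o|\le4Y$. Take $q_*=16Y^2$ and $q_{oo'}=q_*-w_ow_{o'}\ge0$. Then $q_*-F_q=(y/h-\ell(x))^2$ and $\mathrm{cost}(q)=q_*$. Hence
$$0\le N(\mathrm{opt}(q)-q_*)\le16N/M'\le1 .$$
By Lemma 4.1, $p=(y/h-\ell(x))^2+1$ is a non-negative combination of the generators. This polynomial satisfies (3) for every far pair. So the proof of Lemma 5.1 gives $m=1$, and (4) applies. ∎

## 6 Related work

**Resource bound analysis.** The reduction of amortized analysis to linear programming is due to Hofmann and Jost [13]. Our question comes from its probabilistic extension [16], which was followed by analyses for higher-order programs [19] and for costs of both signs [20]. Earlier studies of the reach of such methods concern the hardness of termination [14], the expressiveness of assertions [1], typable fragments [17], and classes of loops with computable expected runtime [9]. We are not aware of a published lower bound on the number of constraints that sampling requires.

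**Cyclic polytopes.** The closest mathematical work is that of Bogomolov et al. [3]. Their construction builds on reflections in the style of Ben-Tal and Nemirovski [2], and Proposition 3.1 is a direct application of it. Counting faces gives the lower bound $\Omega(\log M)$ in fixed dimension [10]. Rectangle coverings of the slack matrix cannot give more than $O(d^2\log M)$ [3, 7]. Theorem 3.3 passes this barrier by using the magnitudes of the slacks as well as their zeros.

**Other lower bounds for linear programs.** Our model is an instance of extended formulations [21] and their approximate versions [4]. The exponential-type bounds in [4, 6] need growing dimension, which here would mean a growing number of tick parameters. So does the nearly linear bound of Kwan, Sauermann, and Zhao [15]. In fixed dimension, counting arguments give bounds near the square root of the number of vertices for generic or non-explicit polytopes [8, 15]. Our programs are explicit, and their number of tick parameters is fixed.

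**Proof techniques.** Passing to orders of magnitude is in the spirit of Shitov's tropical lower bounds [18]. Lemma B.1 is an elementary form of the high–low estimates of incidence geometry [5, 11]. Hatami, Hosseini, and Lovett [12] bound the discrepancy of a related point–line matrix. The dyadic decomposition in Lemma B.2 is the classical argument of Rademacher and Menshov. The new ingredients are the load bound, which accounts for all columns and all levels at once, and its combination with the multiplicity bound.

## 7 Conclusion

For the programs of Figure 1 with $2\le d\le5$, an exact LP analysis can compress the range $M$ to a polylogarithmic number of constraints. When $M$ is large enough, it cannot compress the range $N$ by more than a factor polylogarithmic in $N\log M$. Branching on every sampled value of $x$ is then nearly optimal among all exact analyses that are linear in the tick amounts. It would be interesting to remove the remaining logarithmic factors, starting with the factor $(\log\log M)^2$ for the four-dimensional cyclic polytope.

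## A Load within one column

Fix a labelling $U$. If it is nowhere finite, its load is zero. Otherwise we add a constant so that $\max U=0$, which does not change the pairs that it serves. For $x\in[N]$ and $z\in[0,Y)$, define
$$f_x(z)=\min_{y\in[Y]}\big(\mathrm{lev}(z,y)-U(x,y)\big),\qquad V(\ell)=\min_{x\in[N]}f_x(\ell(x)).$$
Put $f_x=\infty$ outside $[0,Y)$. Then $f_x\ge0$ and $V(\ell)\in\{0,\dots,2H\}$.

Let $K_x(z)$ be the sum of $B^{-\mathrm{lev}(z,y)}$ over those $y$ that attain the minimum $f_x(z)$ and have $1\le\mathrm{lev}(z,y)\le H$. Let $K_x(z)=0$ if $f_x(z)=\infty$. Then $K_x\le H$, and
$$W_U(\ell)=\sum_{x:\ f_x(\ell(x))=V(\ell)}K_x(\ell(x)).\tag{5}$$

For the rest of this appendix we fix a column and drop the index $x$. We write $|\cdot|$ for the length of a set of reals and for the cardinality of a finite set.

For an integer $\theta$, let $\alpha^\theta_s(z)$ be the fraction of the integers $y$ in the level-$s$ cell of $z$ that have $U(y)=s-\theta$. If $f(z)=\theta$, every such $y$ has $\mathrm{lev}(z,y)=s$, since a smaller level would give $f(z)<\theta$. Therefore
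$$K(z)=\sum_{s=1}^H\alpha^\theta_s(z)\qquad\text{whenever }f(z)=\theta.\tag{6}$$

**Lemma A.1 (Mean and tail).** *For every integer $\theta$ and every cell $C$ of level $H$,*
$$\text{(i)}\ \int_{C\cap\{f=\theta\}}K\le|C\cap\{f<\theta\}|,\qquad\quad\text{(ii)}\ \int_{C\cap\{f=\theta\}}e^{K}\le|C| .$$

*Proof.* (i) The integral of $\alpha^\theta_s$ over $C$ is the number of integers $y\in C$ with $U(y)=s-\theta$. These sets of integers are disjoint for different $s$. For each such $y$, we have $f\le\theta-s<\theta$ on $[y,y+1)$. Now use (6).

(ii) We show by induction on $s\le H$ that every cell $C'$ of level $s$ satisfies
$$\int_{C'\cap\{f=\theta\}}\exp(\alpha^\theta_1+\dots+\alpha^\theta_s)\le|C'| .$$
The case $s=0$ is immediate. For $s\ge1$, let $\alpha$ be the value of $\alpha^\theta_s$ on $C'$. If a subcell of level $s-1$ contains a $y$ with $U(y)=s-\theta$, then $f\le\theta-1$ on that subcell. Such subcells have total length at least $\alpha|C'|$ and contribute nothing. By the induction hypothesis for the others, the integral is at most $e^\alpha(1-\alpha)|C'|\le|C'|$. ∎

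**Lemma A.2 (Total load of a column).** $\int_0^YK\le2Y$.

*Proof.* For a cell $C$ of level $s\in\{1,\dots,H\}$ on which $U$ is somewhere finite, let
$$u_C=\max_CU,\qquad\theta_C=s-u_C,$$
$$S_C=\{y\in C\cap\mathbb Z:U(y)=u_C\},\qquad T_C=\{z\in C:f(z)=\theta_C\}.$$
We have $f\le\theta_C$ on $C$. So for $z\in C$, the term of level $s$ in (6) equals $|S_C|/|C|$ if $z\in T_C$ and vanishes otherwise. Call $C$ *tight* if $T_C\ne\emptyset$, in which case $\theta_C=\max_Cf$. Then
$$\int_0^YK=\sum_{C\text{ tight}}\frac{|S_C|\,|T_C|}{|C|}\le\sum_{C\text{ tight}}\min(|S_C|,|T_C|).$$

For a tight cell $C$, let $C^+$ be the smallest tight cell that strictly contains it, if there is one. Then $u_C\le u_{C^+}$ and $\theta_C\le\theta_{C^+}$. One of these inequalities is strict, because $u_C+\theta_C$ is the level of $C$.

Charge $C$ to $S_C$ if $C^+$ does not exist or $u_C<u_{C^+}$. Otherwise charge it to $T_C$. In the first case, $S_C$ is disjoint from $S_{C'}$ for every tight $C'\supsetneq C$. In the second case, the same holds for $T_C$ and $T_{C'}$. So the charged sets of each kind are pairwise disjoint, and each kind contributes at most $Y$. ∎

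## B Fluctuations across columns

Let $A_\delta g(z)$ be the average of $g$ over $[z-\delta,z+\delta]$.

**Lemma B.1 (Orthogonality).** *For $g_0,\dots,g_{N-1}\in L^2(\mathbb R)$ and an interval $I$ of length $\delta>0$,*
$$\int_I\int_{\mathbb R}\Big|\sum_{x\in[N]}(g_x-A_\delta g_x)(ax+b)\Big|^2\,db\,da\ \le\ 17\,\delta\sum_{x\in[N]}\|g_x\|_2^2 .$$

*Proof.* The Fourier transform of the sum with respect to $b$ is
$$\psi(\xi)\sum_x\hat g_x(\xi)\,e^{2\pi i\xi ax},\qquad\text{where }\ \psi(\xi)=1-\frac{\sin(2\pi\delta\xi)}{2\pi\delta\xi}.$$
For $\xi\ne0$, the functions $a\mapsto e^{2\pi i\xi ax}$ are orthogonal on every interval of length $1/|\xi|$. We can cover $I$ by such intervals with total length at most $\delta+1/|\xi|$. Hence
$$\int_I\Big|\sum_x\hat g_x(\xi)e^{2\pi i\xi ax}\Big|^2da\le\Big(\delta+\frac1{|\xi|}\Big)\sum_x|\hat g_x(\xi)|^2 .$$
Since $|\psi(\xi)|\le\min(2,2\pi\delta|\xi|)$, we have $|\psi(\xi)|^2(\delta+1/|\xi|)\le(4+4\pi)\delta<17\delta$. Integrate over $\xi$ and apply Plancherel's theorem. ∎

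We need a version of this estimate that holds for a whole increasing family at once. A *chain of length $L\ge1$* consists of measurable functions on $\mathbb R$ with
$$0=g^0_x\le g^1_x\le\dots\le g^L_x\le1\qquad(x\in[N]).$$
For such a chain, write
$$Z^i(\ell)=\sum_xg^i_x(\ell(x)),\qquad Z^i_\delta(\ell)=\sum_x(A_\delta g^i_x)(\ell(x)).$$
Let $n=\lfloor\log L\rfloor+1$ and $\Gamma=408\,n^2\ln(1+N)$.

**Lemma B.2 (Uniform fluctuation).** *For every chain and every $0<\delta\le Y/(2N)$, there is a function $\Xi\ge0$ on lines with $\mathbb E(\Xi^2)\le\Gamma$ such that*
$$|Z^i(\ell)-Z^i_\delta(\ell)|\le\Xi(\ell)\sqrt{1+Z^i_{3N\delta}(\ell)}\qquad\text{for all }i\text{ and }\ell .$$

*Proof.* Cover the rectangle of lines by a grid of boxes with side $\delta$ in $a$ and side $N\delta$ in $b$. Their total area is at most four times that of the rectangle. It therefore suffices to define $\Xi$ on each box $Q$ so that $\Xi^2$ has mean at most $\Gamma/4$ on $Q$.

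Let $I_x=\{\ell(x):\ell\in Q\}+[-\delta,\delta]$. This is an interval of length at most $3N\delta$. Define
$$\mu_i=\frac1{6N\delta}\sum_x\int_{I_x}g^i_x .$$
Then $0=\mu_0\le\dots\le\mu_L\le N$, and $\mu_i\le Z^i_{3N\delta}(\ell)$ for every $\ell\in Q$.

For $j<k$, let $e_{j,k}=(Z^k-Z^k_\delta)-(Z^j-Z^j_\delta)$. On $Q$, this function depends only on the restrictions of $g^k_x-g^j_x$ to $I_x$, which take values in $[0,1]$. The box has area $N\delta^2$. So Lemma B.1 shows that $e_{j,k}^2$ has mean at most $102(\mu_k-\mu_j)$ on $Q$.

Call $(j,k]\subseteq(0,L]$ *dyadic* if its length is a power of two that divides $j$. Define
$$\Xi^2=n\sum_{(j,k]\text{ dyadic}}\frac{e_{j,k}^2}{1+\mu_k}.$$
Every interval $(0,i]$ is a disjoint union of at most $n$ dyadic intervals $(j,k]$, each with $\mu_k\le\mu_i$. The Cauchy–Schwarz inequality gives $|Z^i-Z^i_\delta|^2\le(1+\mu_i)\,\Xi^2$ on $Q$, which implies the claimed pointwise bound.

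There are $n$ possible lengths. The dyadic intervals of one length satisfy
$$\sum\frac{\mu_k-\mu_j}{1+\mu_k}\le\int_0^{\mu_L}\frac{d\mu}{1+\mu}\le\ln(1+N).$$
So $\Xi^2$ has mean at most $102\,n^2\ln(1+N)=\Gamma/4$ on $Q$. ∎

## C Proof of the load bound

We now prove Lemma 4.3. Recall that $\ell(x)$ has density at most $2/Y$. For $N=1$, equation (5) and Lemma A.2 therefore give $\mathbb E(W_U)\le4$. It remains to prove the general bound.

**Truncation.** Let $\kappa=\ln(2NH(2H+1))\ge1$. By Lemma A.1(ii), the set of $z$ with $f_x(z)\in\{0,\dots,2H\}$ and $K_x(z)>\kappa$ has length at most $(2H+1)e^{-\kappa}Y$. So the terms of (5) with $K_x(\ell(x))>\kappa$ contribute at most
$$N\cdot H\cdot2(2H+1)e^{-\kappa}=1$$
to the expected load.

**The chain.** For $\theta=0,\dots,2H$, define
$$g^{2\theta}_x=\mathbf 1[f_x<\theta],\qquad g^{2\theta+1}_x=g^{2\theta}_x+\frac{K_x}{\kappa}\,\mathbf 1[f_x=\theta,\ K_x\le\kappa].$$
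This is a chain of length $L=4H+1$. Below, the index $V$ stands for $V(\ell)$, which is allowed because Lemma B.2 holds for all indices simultaneously. By the definition of $V$, equation (5), and the truncation,
$$Z^{2V}(\ell)=0\ \text{ for every }\ell,\qquad\mathbb E(W_U)\le1+\kappa\,\mathbb E(Z^{2V+1}).\tag{7}$$

**Even indices.** Let $\phi(\delta)=\mathbb E(1+Z^{2V}_\delta)$, so that $1\le\phi(\delta)\le1+N$. For $\delta\le Y/(2N)$, Lemma B.2, the first part of (7), and the Cauchy–Schwarz inequality give
$$\phi(\delta)\le1+\sqrt{\Gamma\,\phi(3N\delta)}\le2\sqrt{\Gamma\,\phi(3N\delta)}.$$
Equivalently,
$$\frac{\phi(\delta)}{4\Gamma}\le\Big(\frac{\phi(3N\delta)}{4\Gamma}\Big)^{1/2}.$$

Let $\delta_0=B^H$. Since $B^H\ge(6N)^{t+1}$, we have $2(3N)^t\delta_0\le Y/(2N)$. We can thus apply the last inequality $t$ times, starting from either $2\delta_0$ or $6N\delta_0$. Using $\phi/(4\Gamma)\le N$ at the end, we obtain
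$$\phi(2\delta_0)\le4\Gamma N^{2^{-t}},\qquad\phi(6N\delta_0)\le4\Gamma N^{2^{-t}}.\tag{8}$$

**Odd indices.** By Lemma A.1(i) and $\kappa\ge1$, every cell $C$ of level $H$ satisfies $\int_Cg^{2\theta+1}_x\le2\int_Cg^{2\theta}_x$. For $\delta\ge\delta_0$, the cells of level $H$ that meet $[z-\delta,z+\delta]$ lie in $[z-2\delta,z+2\delta]$. The chain vanishes outside $[0,Y)$. Hence
$$Z^{2\theta+1}_\delta\le4\,Z^{2\theta}_{2\delta}\qquad\text{for all }\theta\text{ and all }\delta\ge\delta_0 .$$
Apply Lemma B.2 with $\delta=\delta_0$, and then this inequality and (8):
$$\begin{aligned}\mathbb E(Z^{2V+1})&\le\mathbb E(Z^{2V+1}_{\delta_0})+\sqrt{\Gamma\,\mathbb E(1+Z^{2V+1}_{3N\delta_0})}\\&\le4\phi(2\delta_0)+\sqrt{4\Gamma\,\phi(6N\delta_0)}\\&\le20\,\Gamma N^{2^{-t}}.\end{aligned}$$

By (7), $\mathbb E(W_U)\le1+20\,\kappa\,\Gamma N^{2^{-t}}$. Since $\kappa=O(\log(2NH))$ and $\Gamma=O(\log^3(2NH))$, this proves Lemma 4.3. ∎
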